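\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cost of the dimension for estimation by ranks and sub-sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collet proposed to estimate a copula by averaging the ranks of sub-samples, and suggested that this avoids the curse of dimensionality. We determine the best accuracy of any method of this kind, up to constants that do not depend on the dimension $d$. With sub-samples of size $m$, the least possible Wasserstein bias over all copulas is of order $\min(d/m,\sqrt{d/m})$. Thus Collet's estimator is optimal exactly when $m=O(d)$. For copulas with a bounded density the dimension disappears, and the least bias is of order $1/m$. For smooth densities we find the minimax risk of sub-sampling estimators jointly in $m$, $d$ and the sample size. This gives the smallest sub-sample size at which nothing is lost against an arbitrary estimator that knows the margins.

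\smallskip\noindent\textbf{Keywords:} copulas, ranks, sub-sampling, $U$-statistics, minimax risk

\noindent\textbf{AMS Subject Classification:} 62G07, 62G09, 62H05, 41A10
\end{abstract}

\section{Introduction}
This paper asks how well dependence can be estimated by ranking small sub-samples and averaging, when the dimension is large. The method is due to Collet \cite{C07,C13}. He replaces each sub-sample of size $m$ by its $m$ rank vectors in $\{1,\dots,m\}^d$, and averages the resulting arrays. A variance computation under independence, and simulations up to dimension 6, led him to suggest that the method escapes the curse of dimensionality. To settle this, one needs the bias as well as the variance, both with their dependence on $d$. One should also allow any function of the ranks of the sub-sample.

The laws of the ranks, for all sizes together, determine the copula \cite{HKMRS}. The ranks of $m$ observations give unbiased estimates of all moments of total degree less than $m$; see the proof of \cite[Proposition 2.1]{BFW}. With Jackson's theorem in each coordinate, this yields a Wasserstein bias $O(d^{3/2}/m)$. Rank estimators of the copula density have been analysed in fixed dimension, using wavelets \cite{GMT,ALT} or Legendre polynomials \cite{NP}. Rates whose exponent is free of $d$ are known under a simplified vine structure \cite{NC}. We know of no earlier determination of how the best accuracy of rank sub-sampling depends on $d$. Our results are the following.
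\begin{itemize}
\item Over all copulas, the least bias is of order $\min(d/m,\sqrt{d/m})$. A small prescribed bias therefore needs a sub-sample size linear in the dimension, and this is enough.
\item If each sub-sample must contribute a probability measure, the least bias is of order $\sqrt{d/m}$. Collet's estimator attains it.
\item Over copulas with a bounded density, the least bias is of order $1/m$ in every dimension.
\item Over a Sobolev class of smoothness $\beta$, the least squared risk is of order $\min(m,m^*)^{-2\beta}$. Here $m^*$ is an explicit function of the sample size and the dimension.
\end{itemize}

The upper bound $d/m$ borrows from quantum computing, although the estimator is an ordinary rank statistic and the proof needs no knowledge of that subject. Quantum algorithms produce non-negative polynomials \cite{BBCMW}, and Drucker and de Wolf \cite{DW} used this to reprove Jackson's theorem. We combine a unitary operator of Kothari and O'Donnell \cite{KO} with Jordan's Fourier method \cite{J}; see also \cite{T}. Cornelissen, Hamoudi and Jerbi \cite{CHJ} found the same two regimes, up to logarithms, for quantum estimation of a mean vector. The dimension count in our lower bound is classical in approximation theory; compare \cite{NS}.

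For bounded densities we correct a pilot estimate by a Taylor expansion, as in the theory of higher-order influence functions \cite{RLTV}. The new point is that polar forms \cite{R} make all terms of the remainder orthogonal, and this removes the dimension.

\section{Description of the estimation methods}
\subsection{Notation and principles}
We observe $n$ independent vectors in $\R^d$, $d\ge2$, with the same law. Their margins are continuous, and their copula $C$ is seen as a probability measure on $[0,1]^d$. When studying rank statistics we may assume that the observations have law $C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. The letters $K$ and $\kappa$ denote positive constants which may change from line to line. They never depend on $n$, $m$ or $d$.

A \emph{kernel of size $m$} is a map $h$ which assigns a finite signed measure on $[0,1]^d$ to each table of coordinatewise ranks of $m$ observations. For a function $g$ of $s\le n$ observations, let $U_n(g)$ be its average over all ordered $s$-tuples of distinct observations. The \emph{sub-sampling estimator} with kernel $h$ is $U_n(h)$. It converges to $\E_Ch$ as $n\to\infty$.

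For a class $\mathcal C$ of copulas, the least bias is
\[
b(m,\mathcal C)=\inf_h\sup_{C\in\mathcal C}W(\E_Ch,C),\qquad
W(M,M')=\sup_f\int f\,d(M-M'),
\]
where $f$ ranges over the $1$-Lipschitz functions for $|\cdot|$. On probability measures, $W$ is the Wasserstein distance of order 1.

Two facts are used throughout.
\begin{itemize}
\item If the law of the observations is an affine function of a parameter, then $\E h$ is a polynomial of degree at most $m$ in that parameter. This gives the lower bounds on the bias.
\item Number a sub-sample $X_0,X_1,\dots$, and put
\[
I_i=(\one\{X_{ij}\le X_{0j}\})_{1\le j\le d},\qquad Z_i=I_i-X_0 .
\]
The $I_i$ are functions of the ranks. Given $X_0$, they are independent and identically distributed with mean $X_0$, whatever the copula. This gives the upper bounds. The difficulty is that the coordinates of $I_i$ are dependent, in an unknown way.
\end{itemize}

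Let $(\ell_k)_{k\in\N^d}$, with $\N=\{0,1,\dots\}$, be the products of orthonormal Legendre polynomials on $[0,1]^d$. Put
\[
f_k=\int f\ell_k,\qquad \lambda_k=\sum_{j=1}^dk_j(k_j+1),\qquad
\mathcal V_J=\operatorname{span}\{\ell_k:\lambda_k\le J^2\}.
\]

\subsection{Examples}
\paragraph{Collet's kernel.} It puts mass $1/m$ at each point $R_i/(m+1)$, where $R_i$ is the rank vector of the $i$th member of the sub-sample. Given $R_{0j}=r$, the variable $X_{0j}$ has law $\mathrm{Beta}(r,m+1-r)$. Averaging the variances of these laws gives
\begin{equation}\label{collet}
W(\E_Ch,C)\le\Bigl(\E\Bigl|\frac{R_0}{m+1}-X_0\Bigr|^2\Bigr)^{1/2}=\sqrt{\frac d{6(m+1)}} .
\end{equation}

\paragraph{A corrected kernel.} This one uses $2q+1$ observations. Let $f$ be a polynomial of degree at most $q$ in each variable. Its polar form $f^\circ(v_1,\dots,v_q)$, with $v_i\in\R^d$, is obtained by replacing each monomial $x^\alpha$ by
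\[
e_\alpha(v_1,\dots,v_q)=\prod_{j=1}^d\biggl[\binom q{\alpha_j}^{-1}\sum_{A\subset\{1,\dots,q\},\,|A|=\alpha_j}\ \prod_{i\in A}v_{ij}\biggr].
\]
Expand in a scalar $z$:
\[
F(z,v)=f^\circ\bigl(I_1+z(v-I_1),\dots,I_q+z(v-I_q)\bigr)=\sum_{s\ge0}z^sF_s(v).
\]
Then $F(1,v)=f(v)$, and $F_s$ has total degree at most $s$ in $v$. In the polynomial $\sum_{s\le q}F_s(v)$, replace each monomial $v_{j_1}\cdots v_{j_l}$ by the average of $I_{i_1j_1}\cdots I_{i_lj_l}$ over distinct $i_1,\dots,i_l\in\{q+1,\dots,2q\}$. Call the result $h_f$. It is a rank statistic, it is linear in $f$, and $h_1=1$. For instance, if $q=1$ and $f(x)=x_1\cdots x_d$, then
\[
h_f=\prod_jI_{1j}+\sum_j(I_{2j}-I_{1j})\prod_{j'\ne j}I_{1j'} .
\]
For $0<J\le q$, the corrected kernel is the signed density
\begin{equation}\label{kernel}
h^{q,J}=\sum_{\lambda_k\le J^2}h_{\ell_k}\,\ell_k .
\end{equation}

\section{Theoretical results}
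\paragraph{What does the dimension cost without assumptions?} Let $\mathcal C_d$ be the class of all copulas in dimension $d$.

\begin{theorem}\label{all}
There are absolute constants $\kappa,K$ such that, for all $m,d\ge2$,
\[
\kappa\min\Bigl(\frac dm,\sqrt{\frac dm}\Bigr)\le b(m,\mathcal C_d)\le K\min\Bigl(\frac dm,\sqrt{\frac dm}\Bigr).
\]
If the values of the kernel must be probability measures, the least bias lies between $\kappa\sqrt{d/m}$ and $K\sqrt{d/m}$, and Collet's kernel attains this order.
\end{theorem}

The kernel attaining $d/m$ is signed, but its mean is always a probability measure. It can also be averaged over sub-samples drawn with replacement. For every data set, this gives a probability measure within $Kd/m$ of the empirical copula.

\paragraph{When does the dimension disappear?} Let $\mathcal C_d(B)$ be the class of copulas with a density $c\le B$, where $B\ge2$. The dependence may involve all coordinates, and interactions of any order.

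\begin{theorem}\label{bounded}
There are absolute constants $\kappa,K$ such that, for all $m,d\ge2$,
\[
\frac\kappa m\le b\bigl(m,\mathcal C_d(B)\bigr)\le\frac{KB^{5/2}}m .
\]
\end{theorem}

The distance is not normalised, and the cube has diameter $\sqrt d$. When $d$ is large, the bias is thus much smaller than the diameter $\sqrt d/m$ of a single cell of the rank grid. The theorem rests on the following property.

\begin{proposition}\label{key}
If $c\le B$, $q\ge15B^2J$ and $f\in\mathcal V_J$, then $|\E_ch_f-\int fc|\le e^{-q}\|f\|$.
\end{proposition}

The space $\mathcal V_J$ contains interactions of up to $J^2/2$ coordinates. So $m$ observations give almost unbiased estimates of interactions of order proportional to $m^2$, whereas the moment identities stop at order $m-1$.

\paragraph{How large must the sample and the sub-samples be?} Fix $\beta,L>0$ and $B\ge2$. Let $\mathcal S_d$ be the class of copula densities with
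\[
c\le B,\qquad |c|_\beta^2:=\sum_k\lambda_k^\beta|c_k|^2\le L^2 .
\]
For smooth $c$, one has $|c|_1^2=\int\sum_jx_j(1-x_j)(\partial_jc)^2$. Adding independent coordinates, as in the simulations of \cite{C13}, changes neither $B$ nor $|c|_\beta$. Define
\[
m^*=m^*(n,d)=\begin{cases}\sqrt d\;n^{1/(2\beta+d)}&\text{if }d\le\log n,\\[4pt]
\max\Bigl(1,\sqrt{\dfrac{\log n}{\log(ed/\log n)}}\Bigr)&\text{if }d>\log n.\end{cases}
\]

\begin{theorem}\label{risk}
There are constants $\kappa,K$, depending only on $\beta,L,B$, such that for all $d\ge2$ and $n\ge m\ge2$,
\[
\kappa\min(m,m^*)^{-2\beta}\le\inf_h\sup_{c\in\mathcal S_d}\E_c\|U_n(h)-c\|^2\le K\min(m,m^*)^{-2\beta}.
\]
The infimum is over kernels of size $m$ with values in $L^2$. Moreover, every estimator based on $n$ observations has maximal risk at least $\kappa(m^*)^{-2\beta}$, even if the margins are known.
\end{theorem}

Sub-samples of size of order $m^*$ are thus necessary and sufficient to match the best possible estimator. Table \ref{tab} lists some cases. Uniformly consistent estimation is possible exactly when $m\to\infty$ and $\log d=o(\log n)$. So Collet's suggestion holds for the error due to sub-sampling, provided the kernel is corrected. It fails for the error due to the finite sample, and no other method does better there.

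\begin{table}[h]\centering
\caption{Orders of magnitude in Theorem \ref{risk}.}\label{tab}
\begin{tabular}{lll}\hline
dimension&critical sub-sample size&least squared risk\\\hline
fixed&$n^{1/(2\beta+d)}$&$n^{-2\beta/(2\beta+d)}$\\
of order $\log n$&$\sqrt{\log n}$&$(\log n)^{-\beta}$\\
a power of $n$&$1$&$1$\\\hline
\end{tabular}
\end{table}

\paragraph{Use for regression.} Write $x=(x',x_d)$. Let $c'$ be the density of the first $d-1$ coordinates, and $r(x')$ the conditional mean of the last one. Given an estimate $\hat c$, let $\hat r(x')$ be the smallest minimiser of $|\int(x_d-\rho)\hat c\,dx_d|$ over $\rho\in[0,1]$. Comparison with $\rho=r(x')$ gives $|\hat r-r|\,c'\le2\int|\hat c-c|\,dx_d$. The upper bound of Theorem \ref{risk} therefore also holds for $\E\|(\hat r-r)c'\|^2$.

\paragraph{What is left open.} The factor $B^{5/2}$ in Theorem \ref{bounded} is not claimed to be sharp, so we do not determine the transition to Theorem \ref{all} as $B$ grows. Nor do we address computing time or a data-driven choice of $J$.

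\appendix
\section{Proof of Theorem \ref{all}}
All constants in this appendix are absolute.

\subsection{Reduction to the estimation of a mean}
Let $\mathcal Y$ be a finite subset of the unit ball of $\R^d$. Let $\nu$ be a probability law on $\mathcal Y$, with mean $v$. A \emph{procedure of degree $M$} is a family of probability laws $Q_\nu$ which is a polynomial of degree at most $M$ in the weights $\nu(y)$, with finite signed measures as coefficients. Its \emph{output} is a variable of law $Q_\nu$.

The mean of $M$ draws from $\nu$ is an example. Applying a measurable map to the output preserves the degree. Running procedures independently adds their degrees. So does running them in succession, each with a parameter given by earlier outputs, provided that the coefficients are measurable in the parameter and uniformly bounded in total variation.

\begin{proposition}\label{mean}
For each $M\ge1$ there is a procedure of degree $M$ such that $\int|y-v|\,Q_\nu(dy)\le K\sqrt d/M$ for all $\nu$.
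\end{proposition}

This implies the upper bound of Theorem \ref{all}. Take $\mathcal Y=\{0,1\}^d/\sqrt d$ and $M=m-1$. Since $\sum_y\nu(y)=1$, we can make the polynomial homogeneous:
\[
Q_\nu=\sum_{y_1,\dots,y_M}\nu(y_1)\cdots\nu(y_M)\,Q^{y_1,\dots,y_M}.
\]
Let $h$ be the image of $Q^{I_1/\sqrt d,\dots,I_M/\sqrt d}$ under multiplication by $\sqrt d$ followed by projection on the cube. Then $\E[h\mid X_0]$ is a probability measure whose mean distance to $X_0$ is at most $Kd/m$. Hence $W(\E_Ch,C)\le Kd/m$. Together with \eqref{collet}, this is the claim.

For sub-samples drawn with replacement from a data set, the same argument applies. The conditional mean of $I_i$ is then the rank vector of $X_0$ in the whole sample, divided by $n$. This proves the remark following the theorem.

\subsection{A bounded polynomial that oscillates with the mean}
Let $w$ be a real function on $\mathcal Y$, and let $\|\cdot\|_\nu$ be the norm of the complex space $L^2(\nu)$. Following \cite{KO}, consider the two unitary operators
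\[
Og=\frac{1+iw}{1-iw}\,g,\qquad Rg=2\E_\nu g-g,
\]
and put $A=\E_\nu[(RO)^t1]$ for an integer $t\ge1$. Then $|A|\le1$. Also, $A$ is a polynomial of degree at most $t+1$ in $\nu$, whose coefficients are bounded continuous functions of $w$.

\begin{lemma}\label{phase}
Let $\mu=\E_\nu w$, $s=\E_\nu w^2$ and $\tau=\mu/(1+s)$. Then
\[
|A-e^{2it\tau}|\le3\|w\|_\nu+\|w^2\|_\nu+t\mu^2\bigl(5+2\|w^2\|_\nu\bigr).
\]
\end{lemma}

\begin{proof}
Note that $|\tau|\le\min(|\mu|,1/2)$. Put $g=(1-iw)(1-\tau w)$ and $\zeta=(1+i\tau)/(1-i\tau)$. Direct computation gives
\[
\E_\nu Og=1-\tau\mu+i\tau,\qquad Og+\zeta g=\frac{2(1-\tau^2w^2)}{1-i\tau}.
\]
Hence
\[
ROg-\zeta g=\frac{2\tau^2(1+w^2)}{1-i\tau}-2\tau\mu,
\]
which has norm at most $\mu^2(4+2\|w^2\|_\nu)$. By unitarity and telescoping,
\[
|A-\zeta^t|\le2\|g-1\|_\nu+t\|ROg-\zeta g\|_\nu .
\]
Finally, $2\|g-1\|_\nu\le3\|w\|_\nu+\|w^2\|_\nu$ and $|\zeta-e^{2i\tau}|\le2|\tau-\arctan\tau|\le\mu^2$.
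\end{proof}

\subsection{Improving an approximation of the mean}
\begin{lemma}\label{refine}
There are constants $\eps\in(0,1)$ and $K_0\ge1$ with the following property. For $|a|\le1$ and $0<\delta\le\eps/\sqrt d$, there is a procedure of degree at most $K_0\sqrt d/\delta$ whose output is within $\delta/6$ of $v$ with probability at least $63/64$, whenever $|v-a|\le\delta$.
\end{lemma}

\begin{proof}
The constants $K$ in this proof do not depend on $\eps$. Put $t=\lceil\sqrt d/(\eps^2\delta)\rceil$. For $\xi\in\R^d$, let $A(\xi)$, $\mu(\xi)$, $s(\xi)$ and $\tau(\xi)$ correspond to
\[
w(y)=\eps\,\xi\cdot(y-a).
\]
Let $\psi$ be the square root of the standard normal density on $\R^d$, and let $\mathcal Fg(p)=(2\pi)^{-d/2}\int g(\xi)e^{-ip\cdot\xi}d\xi$.

Since $|A|\le1$, the density $|\mathcal F(\psi A)|^2$ has mass at most 1. Put the missing mass at $0$, draw $P$ from the resulting law, and output $a+P/(2t\eps)$. This is a procedure of degree $2t+2$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its coefficients are finite measures, bounded uniformly in $a$. They are measurable in $a$.

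Suppose that $\Delta=v-a$ has norm at most $\delta$. Under the density $\psi^2$, each $w(y)$ is centred normal with standard deviation at most $2\eps$. Likewise $\mu=\eps\,\xi\cdot\Delta$ has standard deviation at most $\eps\delta$. Lemma \ref{phase} and the Cauchy--Schwarz inequality give
\begin{equation}\label{close}
\|\psi A-\psi e^{2it\tau}\|_{L^2(\R^d)}\le K\eps+Kt\eps^2\delta^2\le K\eps,
\end{equation}
because $t\eps^2\delta^2\le2\sqrt d\,\delta\le2\eps$.

Let $P'$ have the probability density $|\mathcal F(\psi e^{2it\tau})|^2$. By Plancherel's theorem,
\[
\E|P'-2t\eps\Delta|^2=\int|\nabla\psi|^2+4t^2\int\psi^2|\nabla\tau-\eps\Delta|^2 .
\]
The first integral is $d/4$. Since $|\nabla s|\le4\eps\|w\|_\nu$, we have
\[
|\nabla\tau-\eps\Delta|=\Bigl|\frac{\eps s\Delta}{1+s}+\frac{\mu\nabla s}{(1+s)^2}\Bigr|\le\eps\delta\|w\|_\nu^2+4\eps|\mu|\,\|w\|_\nu .
\]
So the second integral is at most $K\eps^6\delta^2$, and
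\[
\E\Bigl|\frac{P'}{2t\eps}-\Delta\Bigr|^2\le\frac d{16t^2\eps^2}+K\eps^4\delta^2\le K\eps^2\delta^2 .
\]
The set $\{p:|p/(2t\eps)-\Delta|\le\delta/6\}$ thus has probability at least $1-K\eps^2$ for $P'$. By \eqref{close}, the $L^2$ norm of $\mathcal F(\psi A)$ on this set is at least $(1-K\eps^2)^{1/2}-K\eps$. It remains to fix $\eps$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mean}]
If $M\le4K_0d/\eps$, the mean of $M$ draws has expected error at most $M^{-1/2}\le K\sqrt d/M$. Otherwise put $\delta_j=2^j\cdot4K_0\sqrt d/M$, and let $r\ge0$ be the largest integer with $\delta_r\le\eps/\sqrt d$.

Start with $a$ equal to the mean of $\lfloor M/2\rfloor$ draws, and call its error $D$. For $j=r,r-1,\dots,1$, update $a$ as follows.
\begin{itemize}
\item Run the procedure of Lemma \ref{refine} independently $j$ times, with $\delta=\delta_j$.
\item Select the first output which is within $\delta_j/3$ of more than half of the outputs. If there is none, select $a$.
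\item Project the selected point on the convex set $\{y:|y|\le1,\ |y-a|\le\delta_j\}$.
\end{itemize}
The total degree is at most $M/2+\sum_{j\ge1}jK_0\sqrt d/\delta_j=M$.

Suppose that the error before step $j$ is at most $\delta_j$. Except with probability at most $2^j64^{-j/2}=4^{-j}$, more than half of the outputs are within $\delta_j/6$ of $v$. The error after the step is then at most $\delta_j/2=\delta_{j-1}$.

In all cases, steps $j,\dots,1$ move $a$ by at most $2\delta_j$ in total. So the final error is at most $3D$ if $D>\delta_r$. If $D\le\delta_r$, it is at most $3\delta_j$ when step $j$ is the first to fail, and at most $\delta_0$ when none fails. Its expectation is therefore at most
\[
\frac{3\E D^2}{\delta_r}+3\sum_{j\ge1}4^{-j}\delta_j+\delta_0\le\frac{6\sqrt d}{\eps\lfloor M/2\rfloor}+4\delta_0\le\frac{K\sqrt d}M. \qedhere
\]
\end{proof}

\subsection{The lower bounds}
Let $k$ be a power of 2 with $2\le k\le d$. Put $p=k-1$ and $d'=k\lfloor d/k\rfloor\ge d/2$. We work in the first $d'$ coordinates; the others are taken independent and are ignored by the test functions. Repeating the rows of a Hadamard matrix of order $k$ gives orthogonal vectors $\one,\eta_1,\dots,\eta_p$ in $\{-1,1\}^{d'}$, where $\one=(1,\dots,1)$.

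Let $T$ be uniform on $[0,1]$. For $y\in[-1/4,1/4]^p$, let $P_y$ be the mixture of the laws of
\[
T\one\quad\text{with weight }\tfrac12,\qquad T\one\mp\eta_i\quad\text{with weights }\frac{1\pm y_i}{4p}\quad(1\le i\le p).
\]
It is affine in $y$ and has continuous margins. Its $j$th coordinate is negative with probability $1/4+z_j(y)$, where
\[
z(y)=\frac1{4p}\sum_iy_i\eta_i,\qquad|z_j(y)|\le\frac1{16},\qquad|z(y)-z(y')|=\frac{\sqrt{d'}}{4p}|y-y'| .
\]
Let $C_y$ be its copula, and $\pi$ the orthogonal projection on $\one^\perp$.

On the copula scale, the first component consists of the points $u=(1/4+T/2)\one+z(y)$. For these, $\pi u=z(y)$. In each other component, half of the coordinates of $u$ are at most $5/16$ and half are at least $11/16$. Hence $|\pi u|\ge3\sqrt{d'}/16$, and $\pi u$ is at distance at least $\sqrt{d'}/8$ from every $z(y')$.

\paragraph{Arbitrary kernels.} Choose $k\le\min(d,m)<2k$, and put $\gamma=p/(54m)$. Let $\mathcal N$ be a maximal $\gamma\sqrt p$-separated subset of $[-1/4,1/4]^p$. A ball of radius $\gamma\sqrt p$ in $\R^p$ has volume at most $(\gamma\sqrt{2\pi e})^p$. Therefore
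\[
|\mathcal N|\ge(9\gamma)^{-p}=(6m/p)^p>(2em/p)^p\ge\binom{m+p}p .
\]
The last number is the dimension of the polynomials of degree at most $m$ in $y$. So there are weights $(\omega_y)_{y\in\mathcal N}$, with $\sum|\omega_y|=1$, which annihilate all these polynomials. In particular, the positive weights sum to $1/2$.

The points $z(y)$, $y\in\mathcal N$, are separated by $\rho=\sqrt{d'p}/(216m)\le\sqrt{d'}/8$. Consider the $1$-Lipschitz function
\[
f(u)=\bigl(\rho-\operatorname{dist}(\pi u,\{z(y):\omega_y>0\})\bigr)_+ .
\]
For $y\in\mathcal N$, the integral $\int f\,dC_y$ is $\rho/2$ if $\omega_y>0$, and $0$ otherwise. For any kernel $h$, the integral $\int f\,d(\E_{C_y}h)$ is a polynomial of degree at most $m$ in $y$. Thus
\[
\sum_y\omega_y\int f\,d(C_y-\E_{C_y}h)=\rho/4 .
\]
It follows that $b(m,\mathcal C_d)\ge\rho/4\ge\kappa\sqrt{d\min(d,m)}/m$, as required.

\paragraph{Kernels whose values are probability measures.} Take $k=2$, $y=1/(4\sqrt m)$, $\rho=|z(y)|$ and $f(u)=(\rho-|\pi u|)_+$. Then $\int f\,d(C_0-C_y)=\rho/2$.

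The $\chi^2$ divergence of $P_y$ from $P_0$ is $y^2/2$, and it bounds the Kullback--Leibler divergence. By Pinsker's inequality, the laws of $m$ observations differ by at most $1/8$ in total variation. Since $0\le\int f\,dh\le\rho$, the two means of $\int f\,dh$ differ by at most $\rho/8$. One of the two biases is thus at least $3\rho/16\ge\kappa\sqrt{d/m}$. The matching upper bound is \eqref{collet}. \qed

\section{Proofs of Proposition \ref{key} and Theorem \ref{bounded}}
\subsection{Legendre polynomials: reminders and notation}
In one variable, $\ell_k$ is an eigenfunction of $\mathcal L\varphi=-(t(1-t)\varphi')'$, with eigenvalue $k(k+1)$. The operator $\mathcal L$ is symmetric on $C^\infty[0,1]$. The orthogonality relation for associated Legendre functions states that, for $a\le k$,
\[
\int_0^1\ell_k^{(a)}\ell_{k'}^{(a)}\,(t(1-t))^a\,dt=\one\{k=k'\}\prod_{i=0}^{a-1}\bigl(k(k+1)-i(i+1)\bigr).
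\]
In $d$ variables, put $\sigma_j=\sqrt{x_j(1-x_j)}$. For $\mathbf j=(j_1,\dots,j_l)$, write $\sigma_{\mathbf j}=\sigma_{j_1}\cdots\sigma_{j_l}$ and $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_l}$. For fixed $\mathbf j$, the functions $\sigma_{\mathbf j}\partial_{\mathbf j}\ell_k$, $k\in\N^d$, are orthogonal. Their squared norms are at most $\prod_{i\le l}k_{j_i}(k_{j_i}+1)$. Summing over $\mathbf j$ gives
\begin{equation}\label{bern}
\sum_{\mathbf j\in\{1,\dots,d\}^l}\|\sigma_{\mathbf j}\partial_{\mathbf j}f\|^2\le J^{2l}\|f\|^2\qquad(f\in\mathcal V_J).
\end{equation}
We write $(q)_l=q(q-1)\cdots(q-l+1)$, and use $(q)_l\ge(q/e)^l$ for $l\le q$. Expectation under the independence copula is denoted by $\E_0$.

\subsection{Proposition \ref{key}}
For a polynomial $g(v)$, whose coefficients may depend on $I_1,\dots,I_q$, put
\[
\mathcal Hg=\sum_{l=0}^q\frac1{(q)_l}\sum_{q<i_1<\dots<i_l\le2q}\ \sum_{\mathbf j}\partial_{\mathbf j}g(X_0)\,Z_{i_1j_1}\cdots Z_{i_lj_l}.
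\]
Substituting $I_i=X_0+Z_i$, for $i>q$, in the definition of $h_f$ shows that $h_f=\sum_{s\le q}\mathcal HF_s$. On the other hand, $\mathcal Hf=\sum_{s\ge0}\mathcal HF_s$. The variable $\mathcal Hf$ need not be a rank statistic, but $\E_c\mathcal Hf=\int fc$, because the $Z_i$ are independent and centred given $X_0$. It is therefore enough to prove
\begin{equation}\label{L2}
\bigl(\E_c(h_f-\mathcal Hf)^2\bigr)^{1/2}\le e^{-q}\|f\| .
\end{equation}

Polar forms satisfy the following Taylor formula, which is checked on monomials:
\[
f^\circ(u+y_1,\dots,u+y_q)=\sum_\alpha\frac{\partial^\alpha f(u)}{\alpha!}\,e_\alpha(y_1,\dots,y_q).
\]
Apply it with $u=(1-z)X_0+zv$ and $y_i=(1-z)Z_i$, for complex $z$. Differentiating in $v$ gives
\[
\partial_{\mathbf j}F(z,v)\big|_{v=X_0}=z^l\sum_\alpha\frac{(1-z)^{|\alpha|}}{\alpha!}\,\partial^\alpha\partial_{\mathbf j}f(X_0)\,e_\alpha(Z_1,\dots,Z_q),
\]
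where $|\alpha|=\sum_j\alpha_j$.

Under $\E_0$, and given $X_0$, all the $Z_{ij}$ are independent and centred, with variances $\sigma_j^2$. The products $e_\alpha(Z_1,\dots,Z_q)Z_{i_1j_1}\cdots Z_{i_lj_l}$ occurring in $\mathcal HF(z,\cdot)$ are then orthogonal. Their second moments are $\sigma^{2\alpha}\sigma_{\mathbf j}^2/\prod_j\binom q{\alpha_j}$. Hence, by \eqref{bern},
\begin{align*}
\E_0|\mathcal HF(z,\cdot)|^2
&=\sum_{l\le q}\sum_{\mathbf j}\sum_\alpha\frac{|z|^{2l}}{l!\,(q)_l}\,\frac{|1-z|^{2|\alpha|}}{\alpha!\prod_j(q)_{\alpha_j}}\,\|\sigma^\alpha\sigma_{\mathbf j}\partial^\alpha\partial_{\mathbf j}f\|^2\\
&\le\sum_{l,l'\ge0}\frac{(e|z|^2/q)^l}{l!}\,\frac{(e|1-z|^2/q)^{l'}}{l'!}\,J^{2(l+l')}\|f\|^2\\
&=\exp\bigl(e(|z|^2+|1-z|^2)J^2/q\bigr)\|f\|^2 .
\end{align*}
In the second line we used that a multi-index $\alpha$ with $|\alpha|=l'$ corresponds to $l'!/\alpha!$ ordered tuples. The dimension does not appear in this bound.

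Take $|z|=r:=5B^2$. Since $J\le q/(3r)$, the exponent is at most $9r^2J^2/q\le q$. Cauchy's formula gives $(\E_0|\mathcal HF_s|^2)^{1/2}\le r^{-s}e^{q/2}\|f\|$. We sum over $s>q$, and use that the density of $2q+1$ observations is at most $B^{2q+1}\le B^{4q}$. The left side of \eqref{L2} is then at most
\[
B^{2q}r^{-q}e^{q/2}\|f\|=(\sqrt e/5)^q\|f\|\le e^{-q}\|f\| . \qed
\]

\subsection{The upper bound in Theorem \ref{bounded}}
Let $f$ be $1$-Lipschitz, with $\int f=0$. The vector fields $(\sigma_j\partial_j\ell_k)_j/\sqrt{\lambda_k}$, $k\ne0$, are orthonormal. Integration by parts and Bessel's inequality give
\[
\sum_k\lambda_kf_k^2\le\int\sum_j\sigma_j^2(\partial_jf)^2\le\frac14 .
\]
So $\|f\|\le1$, and the distance from $f$ to $\mathcal V_J$ is at most $1/(2J)$.

For $m\ge3$, use \eqref{kernel} with $q=\lfloor(m-1)/2\rfloor$ and $J=q/(15B^2)$. This kernel has total mass 1, so centred test functions suffice. Apply Proposition \ref{key} to the projection of $f$ on $\mathcal V_J$, and use $\|c\|\le\sqrt B$ for the rest. We get
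\[
\Bigl|\int f\,(\E_ch^{q,J}-c)\Bigr|\le e^{-q}+\frac{\sqrt B}{2J}\le\frac{KB^{5/2}}m .
\]
For $m=2$, the constant density 1 has bias at most $\sqrt B$.

\subsection{The lower bound in Theorem \ref{bounded}}\label{shift}
Fix an even smooth function $\chi$ with values in $[0,1]$, supported in $[-1/8,1/8]$ and equal to 1 on $[-1/16,1/16]$. Put $\Omega=2\pi(m+2)$ and $g(t)=\chi(t)\sin\Omega t$. For $0<a\le1$ and $s\in[1/4,3/4]$,
\[
c^s(x)=1+a\,g(x_1-s)(2x_2-1)
\]
is a copula density bounded by 2.

It is the copula density of the law on $\R\times[0,1]^{d-1}$ whose density is
\[
s-\tfrac18\ \text{ if }x_1\in[-2,-1],\qquad1+a\,g(x_1)(2x_2-1)\ \text{ if }|x_1|\le\tfrac18,\qquad\tfrac78-s\ \text{ if }x_1\in[1,2],
\]
and zero elsewhere. This law is affine in $s$. So for every kernel, $\E_{c^s}h$ is a polynomial of degree at most $m$ in $s$.

Let $f(x)=(2x_2-1)\sin\Omega x_1$. Then
\[
\int fc^s=\theta\cos\Omega s,\qquad\theta=\frac a3\int\chi(t)\sin^2\Omega t\,dt\ge\frac a{75}.
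\]
This takes the values $\pm\theta$ alternately at $m+2$ points of $[1/4,3/4]$. A polynomial of degree at most $m$ cannot have these signs at all of them. Hence, for some $s$,
\begin{equation}\label{alt}
\Bigl|\int f\,d(\E_{c^s}h)-\int fc^s\Bigr|\ge\frac a{75}.
\end{equation}
Since $f$ is $(\Omega+2)$-Lipschitz, the choice $a=1$ completes the proof. \qed

\section{Proof of Theorem \ref{risk}}
Constants may now depend on $\beta,L,B$. We write $N=\dim\mathcal V_J$. Two auxiliary lemmas are proved in Appendix \ref{tools}.

\subsection{Calculation of the variance}
We use three facts from the Hoeffding decomposition \cite{H}. For a function $g$ of $s$ observations, $\Var U_n(g)\le(s/n)\E g^2$. If $g$ is degenerate, meaning centred in each argument separately, then
\[
\E U_n(g)^2\le\binom ns^{-1}\E g^2\le s!\,(e/n)^s\,\E g^2 .
\]
Finally, degenerate $U$-statistics of different orders are orthogonal.

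\begin{lemma}\label{var}
If $c\le B$, $q\ge15B^2J$, $n\ge2q+1$ and $n\ge dJ^2$, then
\[
\sum_{\lambda_k\le J^2}\Var_cU_n(h_{\ell_k})\le K\,\frac{N+dJ^2}n .
\]
\end{lemma}

\begin{proof}
By \eqref{L2}, each $U_n(h_{\ell_k}-\mathcal H\ell_k)$ has variance at most $(2q+1)e^{-2q}/n\le1/n$. It remains to treat $U_n(\mathcal H\ell_k)$. Put
\[
g_{k,l}=\sum_{\mathbf j}\partial_{\mathbf j}\ell_k(X_0)Z_{1j_1}\cdots Z_{lj_l},\qquad\bar g_{k,l}=\E_c[g_{k,l}\mid X_1,\dots,X_l].
\]
Then
\[
U_n(\mathcal H\ell_k)-c_k=\sum_{l=0}^q\frac{U_n(g_{k,l}-\bar g_{k,l})}{l!}+\sum_{l=1}^q\frac{U_n(\bar g_{k,l})}{l!}.
\]
The terms are degenerate, of order $l+1$ in the first sum and $l$ in the second.

By \eqref{bern}, $\E_cg_{k,l}^2\le B^{l+1}\E_0g_{k,l}^2\le B^{l+1}J^{2l}$. The variances of the first sum, added over $k$, are therefore at most
\[
\frac{eBN}n\sum_{l\ge0}\frac{l+1}{l!}\Bigl(\frac{eBJ^2}n\Bigr)^l\le\frac{KN}n .
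\]

For the second sum, write
\[
\bar g_{k,l}=\sum_{\mathbf j}\int(\sigma_{\mathbf j}\partial_{\mathbf j}\ell_k)\,\phi_{\mathbf j},\qquad
\phi_{\mathbf j}(x)=c(x)\prod_{i=1}^l\frac{\one\{X_{ij_i}\le x_{j_i}\}-x_{j_i}}{\sigma_{j_i}(x)} .
\]
When $X_1,\dots,X_l$ are uniform on the cube, the $d^l$ terms are orthogonal. Indeed, the term $\mathbf j$ depends on $X_i$ only through $X_{ij_i}$, and is centred in that variable. Moreover, $\E_0\|\phi_{\mathbf j}\|^2=\|c\|^2\le B$. Bessel's inequality in $k$, for each $\mathbf j$, gives $\sum_k\E_0\bar g_{k,l}^2\le B(dJ^2)^l$. Changing the law of $X_1,\dots,X_l$ to $c$ costs a factor $B^l$. The variances of the second sum thus add up to at most
\[
B\sum_{l\ge1}\frac1{l!}\Bigl(\frac{eBdJ^2}n\Bigr)^l\le\frac{KdJ^2}n . \qedhere
\]
\end{proof}

\subsection{The upper bound}
Let $q=\lfloor(m-1)/2\rfloor$ and $J=\min(q/(15B^2),\kappa_0m^*)$, with $\kappa_0$ from Lemma \ref{count}. If $J<1$, then $\min(m,m^*)\le K$, and the constant estimator 1 suffices.

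Otherwise use the kernel $h^{q,J}$. By Proposition \ref{key} and the linearity of $f\mapsto h_f$, its squared bias is at most $e^{-2q}+L^2J^{-2\beta}$. By Lemmas \ref{var} and \ref{count}, its variance is at most $KJ^{-2\beta}$. The sum is at most $K\min(m,m^*)^{-2\beta}$.

\subsection{The lower bounds}
\paragraph{The term in $m$.} Take the densities $c^s$ of Section \ref{shift}. By Lemma \ref{smooth}, $|c^s|_\beta\le Kam^\beta$. So they belong to $\mathcal S_d$ when $a=\kappa m^{-\beta}$. Since $\|f\|\le1$ in \eqref{alt}, every sub-sampling estimator has squared bias at least $\kappa m^{-2\beta}$ at one of them.

\paragraph{The term in $m^*$.} Here $\hat c$ is any estimator based on $n$ observations with density $c$. Let
\[
\Xi=\{(2k_1+1,2k_2+1,k_3,\dots,k_d):k\in\N^d,\ |k|\le24m^*\}.
\]
Its elements have norm at most $50m^*$. By Lemma \ref{count}, $|\Xi|\ge\max(25,n(m^*)^{-2\beta})$. With independent standard normal $\gamma_\xi,\gamma'_\xi$, define
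\[
G(x)=|\Xi|^{-1/2}\sum_{\xi\in\Xi}\bigl(\gamma_\xi\cos2\pi\xi\cdot x+\gamma'_\xi\sin2\pi\xi\cdot x\bigr),\qquad c=1+a\sin G,
\]
where $a=\kappa_1(m^*)^{-\beta}$ and $\kappa_1\le1/3$. Adding $1/2$ to $x_1$ or to $x_2$ changes the sign of $G$. So $c$ is always a copula density, bounded by 2.

The field $G$ has variance 1. Its covariance $\Gamma(x-x')$ is the average of $e^{2\pi i\xi\cdot(x-x')}$ over $\xi\in\Xi\cup(-\Xi)$. The covariance of $\sin G$ is
\[
e^{-1}\sinh\Gamma=e^{-1}\sum_{p\text{ odd}}\Gamma^p/p! ,
\]
and $\Gamma^p$ is an average of characters with frequencies of norm at most $50pm^*$. Lemma \ref{smooth} gives
\[
\E|\sin G|_\beta^2\le K\sum_p\frac{(50pm^*)^{2\beta}}{p!}\le K(m^*)^{2\beta}.
\]
For $\kappa_1$ small, Markov's inequality shows that $c\in\mathcal S_d$ with probability at least $3/4$.

Recall that a $\Lambda$-Lipschitz function $Y$ of a standard normal vector satisfies $\Var Y\le\Lambda^2$ and $\Prob(Y\le\E Y-u)\le e^{-u^2/(2\Lambda^2)}$ \cite{BLM}. For fixed $\phi\in L^2$, apply this to $Y=\|\sin G-\phi\|$, for which $\Lambda^2=1/(2|\Xi|)$. Since $\E Y^2\ge(1-e^{-2})/2$, we get $\E Y\ge0.6$, and then
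\[
\Prob(Y\le0.1)\le e^{-|\Xi|/4}.
\]

Let $E$ be the event $\|\hat c-c\|\le a/10$. If the observations were uniform and independent of $G$, its probability would be at most $e^{-|\Xi|/4}$. The likelihood ratio of the true joint law to this one has second moment at most $(1+a^2)^n\le e^{|\Xi|/8}$. By the Cauchy--Schwarz inequality, $\Prob(E)\le e^{-|\Xi|/16}<1/4$.

Thus, with probability at least $1/2$, we have both $c\in\mathcal S_d$ and $\|\hat c-c\|>a/10$. The maximal risk over $\mathcal S_d$ is at least $a^2/200$. \qed

\section{Tools for the proof of Theorem \ref{risk}}\label{tools}
\subsection{Sobolev norms}
\begin{lemma}\label{smooth}
The densities of Section \ref{shift} satisfy $|c^s|_\beta\le Kam^\beta$. For $\eta\in\mathbb Z^d$, one has $|e^{2\pi i\eta\cdot x}|_\beta\le K|\eta|^\beta$.
\end{lemma}

\begin{proof}
Let $r=\lceil\beta\rceil$. Suppose that $\varphi\in C^\infty[0,1]$, $T\ge1$, and $|\varphi^{(i)}|\le KT^i$ for $0\le i\le2r$. Then
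\begin{equation}\label{one}
\sum_k(k(k+1))^{2r}|\varphi_k|^2=\|\mathcal L^r\varphi\|^2\le KT^{4r}.
\end{equation}
The coefficients of $c^s-1$ have indices $(k,1,0,\dots,0)$. So \eqref{one} with $T=\Omega$, and H\"older's inequality, give the first claim.

For the second, let $Y_1,\dots,Y_d$ be independent, with
\[
\Prob\bigl(Y_j=k(k+1)\bigr)=\Bigl|\int_0^1e^{2\pi i\eta_jt}\ell_k(t)\,dt\Bigr|^2 .
\]
By \eqref{one}, $(\E Y_j^{2r})^{1/(2r)}\le K\eta_j^2$. This also holds when $\eta_j=0$, since then $Y_j=0$. By Minkowski's inequality, $|e^{2\pi i\eta\cdot x}|_\beta^2=\E(\sum_jY_j)^\beta\le K|\eta|^{2\beta}$.
\end{proof}

\subsection{Counting the coefficients}
Estimates of the following kind are known from the study of Sobolev embeddings in high dimension \cite{KMU}.

\begin{lemma}\label{count}
There is $\kappa_0\in(0,1)$, depending only on $\beta$, such that $\max(N,dJ^2)\le nJ^{-2\beta}$ whenever $1\le J\le\kappa_0m^*$. Moreover, at least $\max(25,n(m^*)^{-2\beta})$ points $k\in\N^d$ satisfy $|k|\le24m^*$.
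\end{lemma}

\begin{proof}
For $t>0$ we have $N\le e^{tJ^2}S(t)^d$, where $S(t)=\sum_{i\ge0}e^{-ti(i+1)}$. Also $S(t)\le2/\sqrt t$ for $t\le1$, and $S(t)\le1+e^{-t}$ for $t\ge1$. When $d>\log n$, put $\vartheta=\log(ed/\log n)\ge1$.

Suppose first that $J^2\ge d$. This forces $d\le\log n$. The choice $t=d/J^2$ gives $N\le(e^2J/\sqrt d)^d$, and $dJ^2$ obeys the same bound. Hence
\[
J^{2\beta}\max(N,dJ^2)\le d^\beta e^{2d}(J/\sqrt d)^{2\beta+d}\le(e^{\beta+2}\kappa_0)^d\,n\le n
\]
for small $\kappa_0$.

Suppose now that $y=J^2<d$. The function $\Phi(y)=y\log(ed/y)$ is increasing on $(0,d]$. The choice $t=\log(ed/y)$ gives $N\le e^{2\Phi(y)}$. Also $dy\le e^{2\Phi(1)}\le e^{2\Phi(y)}$ and $y^\beta\le e^{\beta\Phi(y)}$. It is thus enough to show that $(\beta+2)\Phi(y)\le\log n$. There are three cases.
\begin{itemize}
\item If $(\beta+2)d\le\log n$, use $\Phi(y)\le d$.
\item If $d\le\log n<(\beta+2)d$, then $y\le ud$ with $u=\kappa_0^2e^{2\beta+4}$. So $\Phi(y)\le u\log(e/u)\log n$.
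\item If $d>\log n$, then $y\le\kappa_0^2(\log n)/\vartheta$. So $\Phi(y)\le\kappa_0^2(2+\log\kappa_0^{-2})\log n$.
\end{itemize}
In each case a small $\kappa_0$ suffices.

For the last claim, $m^*\ge1$ gives 25 points on the first axis. If $d\le\log n$, the points with all $k_j\le n^{1/(2\beta+d)}$ have norm at most $m^*$. They number at least $n^{d/(2\beta+d)}\ge n(m^*)^{-2\beta}$.

If $d>\log n$, put $s=\lceil(m^*)^2\rceil\le d$ and $s_0=(\log n)/\vartheta\le s$. The points with exactly $s$ non-zero entries, all in $\{1,2,3\}$, have norm at most $3\sqrt2\,m^*$. Their number is at least $(3d/s)^s\ge(3d/s_0)^{s_0}\ge e^{\vartheta s_0}=n$.
\end{proof}

\end{document}
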